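# Test, Confirm, then Punish: An Exact Folk Theorem for Arbitrarily Correlated Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted two-player repeated games in which each player sees only a noisy signal of play. Statistical tests readily produce approximate equilibria in such games. Exact equilibria are harder to obtain, because a player whose signals are correlated with the opponent's can learn how he is doing on her test. We show that, given public randomization, this correlation is irrelevant to the Folk Theorem. Suppose that each player can statistically identify the opponent's mixed action and can estimate the opponent's payoff without bias. Both properties follow from individual full rank. If the set of feasible and individually rational payoffs has nonempty interior, then the set of sequential equilibrium payoffs converges to it at rate $O((1-\beta)^{1/9})$ as the discount factor $\beta$ tends to one. Signals may be public, private or anything in between. We need no pairwise identifiability, genericity, full support or cheap talk. The construction uses one random sample to trigger a punishment and a second to confirm it, while an e-process pays for the false alarms.

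## 1 Introduction

Long-run partners rarely see what the other does. Competing firms infer each other's prices from their own sales, and the members of a joint venture judge each other's effort from its results. The natural way to enforce an agreement is then statistical: collect data, test for compliance, and retaliate upon rejection.

Capitaine et al. (2026) develop this *test-then-punish* approach for games in which realized actions are public. Their e-process tests give approximate Nash equilibria against stationary deviations. Their batch tests give approximate subgame perfection outside a set of histories of small probability. They propose private strategies, private signals and payoff-based monitoring as further directions.

With noisy signals, the rare histories become the main difficulty. A player who has been unusually lucky may conclude that he can shirk and still pass the test. His opponent may suspect that he has reached this conclusion, which changes her incentives, and in turn his. These inferences depend on the joint law of the two signals. Accordingly, public, conditionally independent and generically correlated signals have each needed their own Folk Theorem. We ask two questions. *Can statistical tests support an exact equilibrium, with no history set aside? Does the answer depend on how the signals are correlated?*

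For two players who observe a public lottery, we answer yes to the first question and no to the second. Our conditions concern only the marginal law of each player's signal, and they hold whenever individual full rank does. Table 1 places the result among earlier ones.

| | Monitoring | Equilibrium | Threat | Device |
|---|---|---|---|---|
| Capitaine et al. (2026) | observed actions | approximate | Nash | none |
| Fudenberg et al. (1994) | public; individual and pairwise full rank | exact | minmax | none |
| Sugaya (2012) | private; individual full rank | exact | Nash | cheap talk |
| Sugaya (2022) | private; generic, with many signals | exact | minmax | none |
| This paper | any correlation; individual full rank suffices | exact | minmax | public lottery |

*Table 1: Folk Theorems under imperfect monitoring. The last two rows concern two players.*

Our contributions are the following.

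1. **One Folk Theorem for all correlation structures.** We determine the limit set of sequential equilibrium payoffs. The result covers cases where perfect public equilibria are bounded away from efficiency, and cases where a player observes a single payoff bit per round.
2. **A polynomial rate.** To our knowledge, no explicit rate was previously known for general private monitoring without communication.
3. **Confirmation by sample splitting.** Within a block of play, a player never acts on the data she uses to confirm a punishment. Her behavior therefore reveals nothing about those data. This replaces the analysis of higher-order beliefs by a linear-algebra lemma and Hoeffding's inequality.

### Related work

Statistical review has long been used to construct undiscounted or approximate equilibria (Radner, 1986; Fudenberg and Levine, 1991; Lehrer, 1992). For exact equilibria with public signals, Fudenberg et al. (1994) require that deviations by different players can be told apart. Without this, public strategies can be inefficient at every discount factor (Radner et al., 1986). Kandori and Obara (2006) show that private strategies sometimes do better. Other results rely on cheap talk (Compte, 1998; Kandori and Matsushima, 1998; Sugaya, 2012; Chan and Zhang, 2016). With a mediator, Rahman (2014) shows that individual full rank suffices in the prisoner's dilemma, whether monitoring is public or private. Hörner and Takahashi (2016) give convergence rates for public monitoring.

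For private signals without communication, we build on the belief-free method of Piccione (2002) and Ely and Välimäki (2002). Matsushima (2004) combined it with review phases, and our two-state block structure is that of Hörner and Olszewski (2006). The closest work is Sugaya (2022), who proves the two-player Folk Theorem for generic monitoring with sufficiently many signals. We borrow three ideas from him:

- a player who sees implausible data makes the opponent indifferent;
- a player who doubts that he is still being rewarded takes a static best reply;
- a final report turns almost-optimality into optimality.

The sample splitting and the insurance scheme are new here, and they are what removes genericity. They use a public lottery, which Sugaya's theorem does not need.

Finally, we draw on statistics and mechanism design. Sample splitting is classical (Cox, 1975), and Ramdas and Wang (2024) give an account of e-processes. Gauthier et al. (2026) use e-processes to detect strategic deviations, and Bates et al. (2022) use e-values as payments. Our reports are elicited by bets on the opponent's data, in the spirit of Crémer and McLean (1988).

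### Organization

Section 2 gives the model and the theorem. Section 3 constructs the strategies and tests. Section 4 makes the incentives exact. The remaining proofs are in the appendix.

## 2 Setting and the Folk Theorem

**Notations.** We write $i$ for a player ("he") and $j$ for the other one ("she"). Every definition applies with the roles exchanged. For a finite set $S$, $\Delta(S)$ is the simplex and $\delta_s$ is the unit vector at $s\in S$. Implicit constants depend only on the stage game and its signal structure.

### 2.1 Framework

Player $i$ has a finite action set $\mathcal A^i$, a finite signal set $\mathcal Y^i$ and an expected stage payoff $u^i:\mathcal A\to[0,1]$, where $\mathcal A=\mathcal A^1\times\mathcal A^2$. Each round $t\ge0$ has three steps.

1. The players observe a public lottery. We only use lotteries with finitely many outcomes.
2. They simultaneously choose actions $a_t=(a^1_t,a^2_t)$.
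3. Signals $(y^1_t,y^2_t)$ are drawn from $p(\cdot\mid a_t)$, and player $i$ observes only $z^i_t=(a^i_t,y^i_t)$.

Let $p^i$ be the marginal law of $y^i$. Let $\mathcal Z^i$ be the set of pairs $(a^i,y^i)$ such that $p^i(y^i\mid a^i,a^j)>0$ for some $a^j$. Public monitoring is the case $y^1=y^2$.

Strategies may depend on everything a player has observed. Player $i$ maximizes $(1-\beta)\,\mathbb E\sum_t\beta^tu^i(a_t)$. We denote by $\mathcal E(\beta)$ the set of sequential equilibrium payoffs, and put

$$V^*=\Big\{v\in\mathsf{conv}\,u(\mathcal A):\ v^i\ge\min_{\alpha^j\in\Delta(\mathcal A^j)}\max_{a^i}u^i(a^i,\alpha^j)\ \text{ for } i=1,2\Big\}.$$

By the minimax theorem, each player can guarantee his minmax payoff in every round. Hence $\mathcal E(\beta)\subseteq V^*$.

### 2.2 The Folk Theorem under arbitrary correlation

Our first condition says that a change of mixed action can be detected by some experiment.

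**Condition 1 (Identifiability).** For each $i$, if $\alpha,\alpha'\in\Delta(\mathcal A^i)$ induce the same law of $y^j$ against every $a^j$, then $\alpha=\alpha'$.

The second says that a player can keep track of what the opponent earns.

**Condition 2 (Payoff estimation).** For each $i$, there is $\hat u^i:\mathcal Z^j\to\mathbb R$ such that $\sum_{y^j}p^j(y^j\mid a)\,\hat u^i(a^j,y^j)=u^i(a)$ for all $a\in\mathcal A$.

**Theorem 1.** *Assume Conditions 1 and 2, and that $V^*$ has nonempty interior. Then:*

1. *there are $C>0$ and $\beta_0<1$ such that, for all $\beta\in[\beta_0,1)$, every point of $V^*$ is within $C(1-\beta)^{1/9}$ of $\mathcal E(\beta)$;*
2. *every compact subset of the interior of $V^*$ is contained in $\mathcal E(\beta)$ for all $\beta$ close enough to one.*

The bound $\mathcal E(\beta)\subseteq V^*$ also holds with a mediator. So under these conditions, mediation adds nothing in the patient limit.

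**Corollary 1 (Individual full rank).** *Suppose that $V^*$ has nonempty interior and that, for each $i$ and $a^j$, the vectors $p^j(\cdot\mid a^i,a^j)$, $a^i\in\mathcal A^i$, are linearly independent. Then the conclusions of Theorem 1 hold.*

Indeed, Condition 1 is immediate, and the linear system in Condition 2 is solvable for each $a^j$. An example is a partnership with two effort levels and a public success probability that strictly increases in each effort. The conclusion survives any additional private information that the partners receive.

**Corollary 2 (Payoff-based monitoring).** *Suppose that $V^*$ has nonempty interior and that, for each $i$, the signal $y^j$ includes a realized payoff with mean $u^i(a)$. If the rows $u^i(a^i,\cdot)$ are affinely independent for each $i$, then the conclusions of Theorem 1 hold.*

Here the realized payoff serves as $\hat u^i$, and its means identify $i$'s mixed action. The row condition holds for almost every $K\times K$ game. Binary rewards thus suffice for any $K$, although they violate individual full rank once $K\ge3$.

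## 3 Testing Under Arbitrary Correlation via Sample Splitting

From now on we work under the assumptions of Theorem 1. Set $\varepsilon=(1-\beta)^{1/9}$ and

$$\Lambda=\lceil\log^2(1/\varepsilon)\rceil,\qquad n=\lceil\Lambda^3\varepsilon^{-6}\rceil,\qquad L=\lceil\Lambda^2/\varepsilon\rceil,\qquad T=nL,$$

$$\theta=\varepsilon^3n/\Lambda,\qquad\gamma=e^{-\Lambda/9},\qquad\rho=\varepsilon/\max_i|\mathcal A^i|.$$

All statements below are for $\varepsilon$ small enough. As $\varepsilon\to0$, the level $\gamma$ vanishes faster than any power of $\varepsilon$, and

$$\theta^2/n\ge\Lambda,\qquad\theta/\rho^2=o(\varepsilon n),\qquad L+n\Lambda+(1-\beta)T^2=o(\varepsilon T).\tag{1}$$

### 3.1 Targets and blocks

We first choose two punishments, a harsh one and a mild one, that have the same best reply.

**Lemma 1.** *Every point of $V^*$ is within $O(\varepsilon)$ of a point $v$ such that:*

1. *$v+[-3\varepsilon,3\varepsilon]^2\subseteq V^*$;*
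2. *for each $i$, there are an action $r^i\in\mathcal A^i$ and completely mixed actions $b^j_{-1},b^j_{+1}\in\Delta(\mathcal A^j)$ with*
$$\max_{a^i}u^i(a^i,b^j_x)=u^i(r^i,b^j_x)=v^i+\varepsilon x\qquad(x=\pm1).$$

Fix such a $v$. We call $r^i$ the *rest action* of player $i$.

Time is divided into blocks. At the start of a block, player $j$ has a private *state* $x^j\in\{-1,+1\}$, which determines whether her opponent's payoff is low or high. We write $w^i=v^i+\varepsilon x^j$. A block consists of:

- $n$ *opening batches* of two rounds each, indexed by $k=1,\dots,n$;
- $n$ *main batches* of $L$ rounds each, indexed by $k=n+1,\dots,2n$;
- a *report* of $O(n\Lambda)$ rounds.

Its total length is $H=T+O(n\Lambda)$.

After batch $k$, the public lottery draws an ordered pair $(t^1_k,t^2_k)$ of distinct rounds of that batch, uniformly at random. Player $j$ records

$$X^j_k=z^j_{t^j_k}\quad\text{(her working sample)},\qquad W^j_k=z^j_{t^i_k}\quad\text{(her check sample)}.$$

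Thus $X^i_k$ and $W^j_k$ are two views of the same round.

For each pair of states $\mathbf x=(x^1,x^2)$, fix pure profiles $a_k(\mathbf x)$, $n<k\le2n$, such that for both players and all such $k$,

$$\sum_{n<m\le k}u^i(a_m(\mathbf x))=(k-n)(v^i+3\varepsilon x^j)+O(1).\tag{2}$$

To do so, write the target as $\sum_a\omega(a)u(a)$ with $\omega\in\Delta(\mathcal A)$. At the $l$-th step, pick a profile $a$ used fewer than $l\omega(a)$ times so far. Every count then stays within $|\mathcal A|$ of $l\omega(a)$.

### 3.2 The block strategy

Since $V^*$ has nonempty interior, each player has at least two actions. Fix distinct actions $c^j_{-1},c^j_{+1}\in\mathcal A^j$.

**Nominal play.** In batch $k$, player $j$ has a *nominal action* $\alpha^j_k$, from which she draws independently in each round. She also gives the batch a *label*.

Opening batches have label $0$, and $\alpha^j_k$ is the equal mixture of $c^j_{x^j}$ and the uniform distribution. After the opening, she guesses $x^i$. She picks the value whose induced law of $z^j$ is closest in $\ell_1$ to the empirical law of $X^j_1,\dots,X^j_n$, with a fixed rule for ties.

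Main batch $k$ has label $a=a_k(\mathbf x)$, where $\mathbf x$ consists of her state and her guess. Its nominal action is $\alpha^j_k=(1-\varepsilon)\delta_{a^j}+\varepsilon\,\mathrm{Unif}(\mathcal A^j)$. All nominal probabilities are at least $\rho$.

**Two tests.** Given $\alpha^j$, let

$$P^j_{a^i}(a^j,y^j)=\alpha^j(a^j)\,p^j(y^j\mid a^i,a^j)$$

be the law of $z^j$ against $a^i$. Let $\Pi[\alpha^j]$ be the orthogonal projection of $\mathbb R^{\mathcal Z^j}$ onto the orthogonal complement of $\{P^j_{a^i}:a^i\in\mathcal A^i\}$. We write $\sum^\lambda_{m\le k}$ for a sum over the batches $m\le k$ with label $\lambda$. Player $j$ computes

$$M^{j,\mathrm{fit}}_{k,\lambda}=\sum\nolimits^\lambda_{m\le k}\Pi[\alpha^j_m]\,\delta_{X^j_m},\qquad S^j_k=\sum_{n<m\le k}x^j\big(w^i-\hat u^i(X^j_m)\big).$$

The first statistic is large when no behavior of the opponent explains her data. The second is large when his payoff seems to be on the wrong side of $w^i$.

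She stops nominal play after the first batch $k$ at which one of the following applies.

- **Rest.** If $\|M^{j,\mathrm{fit}}_{k,\lambda}\|_\infty\ge\theta$ for some $\lambda$, she plays $r^j$ in all remaining batches.
- **Punish.** Otherwise, if $S^j_k\ge\varepsilon n/4$, she plays $b^j_{x^j}$ in all remaining batches.

We denote this batch by $\tau^j$, with $\tau^j=2n$ if she never stops.

**The report.** For $z^i=(a^i,y^i)\in\mathcal Z^i$, define $\varphi(z^i)\in\Delta(\mathcal Z^j)$ by

$$\varphi(z^i)[a^j,y^j]\ \propto\ p(y^i,y^j\mid a^i,a^j).$$

If $j$ plays a completely mixed $\alpha^j$, then the conditional law of $z^j$ given $z^i$ is

$$K_{\alpha^j}(a^j,y^j\mid z^i)\ \propto\ \alpha^j(a^j)\,\varphi(z^i)[a^j,y^j].$$

The map $\varphi$ takes finitely many values. By separating these with hyperplanes and rescaling, we obtain $h_1,\dots,h_d\in\mathbb R^{\mathcal Z^j}$ with two properties. First, $|\langle\varphi(z^i),h_q\rangle|\ge1$ for all $z^i$ and $q$. Second, the $d$ signs of these products determine $\varphi(z^i)$.

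The players report in turn. In player $i$'s turn, each pair $(k,q)$ with $k\le2n$ and $q\le d$ is assigned a set $\mathcal R_{k,q}$ of $\Lambda$ rounds, in increasing order of $k$. In those rounds $j$ plays uniformly, and $i$ plays $c^i_{s_{k,q}}$, where

$$s_{k,q}=\operatorname{sign}\langle\varphi(X^i_k),h_q\rangle.$$

These rules define the block strategy at every history, including those that follow a player's own deviation. Note that *a player's actions within the block never depend on her check sample*.

### 3.3 Confirmation via e-processes

In the rest of this section and in Section 4, we fix $x^j$ and let $j$ follow her block strategy, while $i$ plays arbitrarily. We allow $j$ to *tremble*: in each round where she should play a pure action, she plays uniformly instead with an independent probability $\eta\in[0,1)$.

For $k\le\tau^j$, player $j$ computes two more statistics. With $a(W)$ denoting the action component of $W$, they are

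$$M^{j,\mathrm{act}}_{k,\lambda}=\sum\nolimits^\lambda_{m\le k}\big(\delta_{a(W^j_m)}-\alpha^j_m\big),\qquad M^{j,\mathrm{split}}_{k,\lambda}=\sum\nolimits^\lambda_{m\le k}\big(\delta_{X^j_m}-\delta_{W^j_m}\big).$$

Let $\mathcal M$ list all coordinates of the fit, act and split statistics for all labels, together with their negatives. Define

$$E^j_k=\frac1{|\mathcal M|}\sum_{M\in\mathcal M}\ \prod_{m\le k}\Big(1+\frac{\theta}{4n}(M_m-M_{m-1})\Big).$$

Stop this process at $\tau^j$, or when it first reaches $1/\gamma$ if that is earlier. Call the stopped value $E^j$. We say that $i$ is *insured* if $E^j\ge1/\gamma$. Let $F^j$ be the event that $j$ stops to punish and $i$ is not insured. On $F^j$, the punishment is *confirmed*.

**Lemma 2.** *For every strategy of $i$, we have $\mathbb E[E^j]=1$ and $0\le E^j\le2/\gamma$. If $M_k\ge\theta$ for some $M\in\mathcal M$ and some $k\le\tau^j$, then $i$ is insured.*

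Unlike a test of compliance, this e-process has *every* strategy of the opponent in its null hypothesis. A payment proportional to $E^j$ therefore has no effect on his incentives.

The next lemma is deterministic. It says that if four of the statistics are small, then both working samples are typical.

**Lemma 3.** *Let $\alpha=(\alpha^i,\alpha^j)$ have all entries at least $\rho$, and let $P^i_\alpha,P^j_\alpha$ be the induced laws of $z^i,z^j$. Consider $l$ triples $(X^i_m,W^j_m,X^j_m)$. Suppose that the four sums*

$$\sum_m\Pi[\alpha^i]\delta_{X^i_m},\quad\sum_m\big(\delta_{a(W^j_m)}-\alpha^j\big),\quad\sum_m\big(\delta_{X^j_m}-\delta_{W^j_m}\big),\quad\sum_m\big(\delta_{W^j_m}-K_{\alpha^j}(\cdot\mid X^i_m)\big)$$

*have sup norm at most $\theta$. Then $\sum_m\delta_{X^i_m}-lP^i_\alpha$ and $\sum_m\delta_{X^j_m}-lP^j_\alpha$ are both $O(\theta/\rho^2)$.*

Let $\mathcal G$ be the $\sigma$-field generated by all lotteries, actions and signals of the block, except $W^j_1,\dots,W^j_{\tau^j}$. It contains everything that $i$ observes in the block. Put $Q=\mathbb P(F^j\mid\mathcal G)$.

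**Proposition 1.** *For every strategy of $i$:*

1. *Given $\mathcal G$, the variables $W^j_k$, $k\le\tau^j$, are independent with laws $K_{\alpha^j_k}(\cdot\mid X^i_k)$. In particular, $Q$ is a function of $(X^j_k,\varphi(X^i_k))_{k\le\tau^j}$, and this function does not depend on $i$'s strategy.*
2. *Fix either state $x^i$, and apply $i$'s stopping rule to his working sample. If it has not told him to rest by the end of batch $\tau^j$, then $Q\le\gamma$.*

The second point holds at every history, however unlikely. A player who is not resting always considers a confirmed punishment very improbable, even while he sees his opponent punishing.

## 4 Exact Equilibrium via Insurance and Refunds

At the end of the block, player $j$ computes a number $\pi^i$ from her observations. We treat it as a transfer to $i$. No money changes hands: she will deliver it through her choice of the next state.

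Number the rounds of the block from $0$ to $H-1$. Let $\mathcal T$ be the set of main rounds after batch $\tau^j$ if $j$ stops to punish, and let $\mathcal T$ be empty otherwise. Put $B=2(1+\max|\hat u^i|)$. The first three parts of the transfer are

$$\begin{aligned}
\pi_1&=L\sum_{k=n+1}^{2n}\big(1-\mathbf 1_{F^j}\mathbf 1\{k>\tau^j\}\big)\big(w^i-\hat u^i(X^j_k)\big),\\
\pi_2&=-x^jBT\gamma\,(E^j-1),\\
\pi_3&=\sum_{t<H}\big(\mathbf 1\{t\text{ is a main round}\}-\beta^t\big)\,\hat u^i(z^j_t).
\end{aligned}$$

The term $\pi_1$ makes $i$ indifferent among his actions until a punishment is confirmed. The insurance $\pi_2$ keeps the total on the side that $j$ can deliver. The term $\pi_3$ cancels discounting and the payoffs of the auxiliary rounds.

A small risk of confirmed punishment remains, and it would make $i$ strictly prefer to rest. The last two parts use his report to refund this risk exactly.

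By Condition 1, the vectors $(p^j(y^j\mid a^i,a^j))_{(a^j,y^j)}$, $a^i\in\mathcal A^i$, are affinely independent. They have the same positive coordinate sum, so they are linearly independent. Hence every $f:\mathcal A^i\to\mathbb R$ has a counterpart $f^\sharp:\mathcal Z^j\to\mathbb R$ with

$$\sum_{(a^j,y^j)}p^j(y^j\mid a^i,a^j)\,f^\sharp(a^j,y^j)=f(a^i).$$

When $j$ plays a completely mixed $\alpha^j$, the ratio $f^\sharp(z^j)/\alpha^j(a^j)$ is an unbiased estimator of $f(a^i)$.

Let $\chi(c^i_{\pm1})=\pm1$, let $\chi=0$ on all other actions, and put $\hat\chi=|\mathcal A^j|\chi^\sharp$. Define

$$G(a^i)=\sum_{q=1}^d\sum_{y^i}\Big|\sum_{(a^j,y^j)}p(y^i,y^j\mid a^i,a^j)\,h_q(a^j,y^j)\Big|.$$

The fourth part rewards correct answers and subtracts their expected value:

$$\pi_4=\sum_{k\le\tau^j}\frac{\rho}{\alpha^j_k(a(W^j_k))}\Big(\sum_{q=1}^dh_q(W^j_k)\sum_{t\in\mathcal R_{k,q}}\hat\chi(z^j_t)-\Lambda\,G^\sharp(W^j_k)\Big).$$

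**Lemma 4.** *Player $j$ can compute a statistic $\hat Q$, with $|\hat Q|\le2\gamma$, from her working sample and her observations in the rounds $\mathcal R_{k,q}$ with $k\le\tau^j$. If $i$ reports as prescribed, then its mean given all play before the report is $\min(Q,\gamma)$.*

The refund and the total transfer are

$$\pi_5=\hat Q\sum_{t\in\mathcal T}\big(w^i-\hat u^i(z^j_t)\big),\qquad\pi^i=\pi_1+\dots+\pi_5-Tw^i+\Big(v^i+\frac{\varepsilon x^j}2\Big)\sum_{t<H}\beta^t.$$

**Proposition 2.** *For either state $x^j$ and any tremble $\eta$:*

1. *We always have $0<-x^j\pi^i=O(T)$.*
2. *For either state $x^i$, the block strategy of $i$ maximizes $\mathbb E\big[\sum_{t<H}\beta^tu^i(a_t)+\pi^i\big]$ from every history that he can reach. The maximum at the start of the block is $(v^i+\varepsilon x^j/2)\sum_{t<H}\beta^t$.*

We can now describe the equilibrium. The initial states are independent fair coin flips. In each block, the players follow their block strategies. At its end, $j$ privately reverses her state with probability

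$$\frac{(1-\beta)(-x^j\pi^i)}{\varepsilon\beta^H}.\tag{3}$$

By (1) and Proposition 2, this number lies in $(0,1)$.

**Proposition 3.** *These strategies form a sequential equilibrium with payoff $v$. In each block, the probability that either player stops to rest or punish is at most $4\gamma$.*

Theorem 1 follows from Lemma 1 and Proposition 3. The second claim is a Type I error guarantee. For any fixed $\kappa$, the probability of a false alarm in the first $(1-\beta)^{-\kappa}$ rounds vanishes as $\beta\to1$.

## 5 Conclusion

Two patient players with a public lottery can sustain every interior point of $V^*$ in exact equilibrium, provided that each can identify the other's mixed action and estimate the other's payoff. What each learns about the other's evidence does not matter.

Several questions remain open. The lottery is essential to our proof, and we do not know whether it can be removed for every signal structure. Condition 2 lets a player keep accounts while she plays a pure action, and Condition 1 alone might suffice. With three or more players, a confirmed punishment would have to be coordinated among the punishers, which our argument does not cover. We have not optimized the exponent $1/9$.

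## Appendix A. Statistical Background

We use three elementary facts.

**Hoeffding's inequality.** Consider a sum of $l$ independent centered variables, each ranging in an interval of length $R$. Its absolute value is at least $\theta$ with probability at most $2\exp(-2\theta^2/(lR^2))$.

**Optional stopping.** A nonnegative martingale started at one has mean one at any bounded stopping time. Its stopped value is therefore at least $1/\gamma$ with probability at most $\gamma$.

**Uniform sampling.** Each of $t^1_k,t^2_k$ is uniform on batch $k$ and independent of play in that batch. Let $f$ be a function of one round's outcome, chosen before the batch begins. Given the earlier batches, the value of $f$ in a sampled round has the same mean as its average over the batch, under any strategies.

## Appendix B. Proofs for Section 3

### Proof of Lemma 1

Let $g(\alpha^j)=\max_{a^i}u^i(a^i,\alpha^j)$. Take a minimizer and a maximizer of $g$, and mix each with the uniform distribution, giving the latter weight $\varepsilon$. The segment joining these two points consists of completely mixed actions. Along it, $g$ goes from at most $\min g+\varepsilon$ to at least $\max u^i-\varepsilon$.

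The segment splits into at most $|\mathcal A^i|$ closed pieces, on each of which a single action is a best reply. Let $\mathcal K^i$ be the set of values of $g$ at the endpoints of these pieces, so that $|\mathcal K^i|\le|\mathcal A^i|+1$.

Suppose that $v$ satisfies point 1 and that $\operatorname{dist}(v^i,\mathcal K^i)>\varepsilon$ for both players. Then $\min g+3\varepsilon\le v^i\le\max u^i-3\varepsilon$. Some piece must therefore start below $v^i-\varepsilon$ and end above $v^i+\varepsilon$. The intermediate value theorem on that piece gives point 2.

It remains to find such a $v$. Since $V^*$ is compact and convex with nonempty interior, each of its points is within $O(\varepsilon)$ of an axis-parallel square of side $(2\max_i|\mathcal A^i|+9)\varepsilon$ contained in $V^*$. In each coordinate of this square, the two requirements exclude a set of length at most $6\varepsilon+2(|\mathcal A^i|+1)\varepsilon$. This is less than the side. ∎

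### Proof of Lemma 2

In a nominal round, given the past and $a^i_t$, the observation $z^j_t$ has law $P^j_{a^i_t}$. So $\Pi[\alpha^j_k]\delta_{z^j_t}$ and $\delta_{a^j_t}-\alpha^j_k$ have conditional mean zero. The label of batch $k$ and the event $\{k\le\tau^j\}$ are determined before the batch. By uniform sampling, the fit and act statistics stopped at $\tau^j$ are martingales. The same holds for the split statistic, because $t^1_k$ and $t^2_k$ have the same law.

All increments lie in $[-1,1]$, and $\theta/(4n)\le1/2$. Hence the stopped process $E^j_k$ is a positive martingale that at most doubles at each step. This gives $\mathbb E[E^j]=1$ and $E^j\le2/\gamma$.

Suppose that $M_k\ge\theta$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, the logarithm of the corresponding product is at least

$$\frac{\theta^2}{4n}-2n\Big(\frac\theta{4n}\Big)^2=\frac{\theta^2}{8n}\ge\frac\Lambda8.$$

As $|\mathcal M|=O(1)$, we get $E^j_k\ge e^{\Lambda/8}/|\mathcal M|\ge1/\gamma$. ∎

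### Proof of Lemma 3

Write $K=K_{\alpha^j}$ and $N=\sum_m\delta_{X^i_m}-lP^i_\alpha$. The law $P^i_\alpha$ lies in the span of the vectors $P^i_a$, $a\in\mathcal A^j$. The first hypothesis therefore gives

$$N=\sum_{a\in\mathcal A^j}\zeta_aP^i_a+O(\theta)\tag{4}$$

for some vector $\zeta$.

The probability of action $a$ under $K(\cdot\mid z)$ is $\alpha^j(a)P^i_a(z)/P^i_\alpha(z)$. Its mean under $P^i_\alpha$ is $\alpha^j(a)$. So the second and fourth hypotheses give

$$\sum_zN(z)\,\frac{\alpha^j(a)P^i_a(z)}{P^i_\alpha(z)}=O(\theta)\qquad(a\in\mathcal A^j).$$

Substitute (4), and set $\Gamma_{aa'}=\sum_zP^i_a(z)P^i_{a'}(z)/P^i_\alpha(z)$. We obtain $\alpha^j(a)(\Gamma\zeta)_a=O(\theta)$, and thus $\Gamma\zeta=O(\theta/\rho)$. On the other hand,

$$\zeta^\top\Gamma\zeta=\sum_{(a^i,y)\in\mathcal Z^i}\frac{\alpha^i(a^i)}{p^i(y\mid a^i,\alpha^j)}\Big(\sum_a\zeta_a\,p^i(y\mid a^i,a)\Big)^2\ge c\rho\|\zeta\|_2^2,$$

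where $c>0$ depends only on the game, by the linear independence in Condition 1. Hence $\zeta=O(\theta/\rho^2)$, and $N=O(\theta/\rho^2)$ by (4).

Finally, the third and fourth hypotheses give

$$\sum_m\delta_{X^j_m}-lP^j_\alpha=\sum_zN(z)K(\cdot\mid z)+O(\theta)=O(\theta/\rho^2).\qquad∎$$

### Proof of Proposition 1

*Point 1.* Player $j$'s labels, nominal actions and stopping time depend only on her working sample. They are therefore $\mathcal G$-measurable.

The probability of a complete play of the block is a product of lottery probabilities, action probabilities and signal probabilities. Player $i$ does not observe $W^j_k$, and $j$'s later actions do not depend on it. So, with everything in $\mathcal G$ fixed, the value $W^j_k=(a^j,y^j)$ enters the product only through the factor

$$\alpha^j_k(a^j)\,p(y^i,y^j\mid a^i,a^j),\qquad\text{where }(a^i,y^i)=X^i_k.$$

This gives the stated conditional law. The claim about $Q$ follows because $F^j$ is a function of $(X^j_k,W^j_k)_{k\le\tau^j}$.

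*Point 2.* Using $j$'s labels, consider the sums

$$\sum\nolimits^\lambda_{m\le k}\big(\delta_{W^j_m}-K_{\alpha^j_m}(\cdot\mid X^i_m)\big),\qquad k\le\tau^j.$$

By point 1, Hoeffding's inequality and a union bound, the probability given $\mathcal G$ that one of them has sup norm above $\theta$ is $O(ne^{-\theta^2/n})$. This is at most $\gamma$. Whether $i$ has been told to rest by $\tau^j$ is $\mathcal G$-measurable. It thus suffices to show that the following three statements are incompatible:

- all these sums have sup norm at most $\theta$;
- $i$'s rule has not told him to rest by $\tau^j$;
- $F^j$ occurs.

Assume all three, and let $k_*=\min(\tau^i,\tau^j)$. One of the two rules stops to punish at $k_*$. Hence $k_*>n$ and

$$\max(S^1_{k_*},S^2_{k_*})\ge\varepsilon n/4.\tag{5}$$

Up to and including batch $k_*$, player $i$'s fit statistics are below $\theta$, since resting has priority over punishing. Player $j$'s act and split statistics are also below $\theta$, by Lemma 2, since $i$ is not insured.

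Apply Lemma 3 to the opening batches. By (1), the empirical laws of both working samples are within $o(\varepsilon)$ of the laws induced by $(x^1,x^2)$. By Condition 1, the two laws that a player compares are separated by a positive constant. Both guesses are therefore correct, and the players use the same labels up to batch $k_*$.

Now apply Lemma 3 to the main batches up to $k_*$, one label at a time. Writing $\alpha_m$ for the nominal profile, we get for both players

$$\sum_{n<m\le k_*}\hat u^i(X^j_m)=\sum_{n<m\le k_*}u^i(\alpha_m)+o(\varepsilon n).$$

Moreover, $|u^i(\alpha_m)-u^i(a_m(\mathbf x))|\le2\varepsilon$. By (2), both $S^1_{k_*}$ and $S^2_{k_*}$ are at most

$$(k_*-n)(\varepsilon-3\varepsilon+2\varepsilon)+o(\varepsilon n)=o(\varepsilon n).$$

This contradicts (5). ∎

## Appendix C. Proofs for Section 4 and of the Folk Theorem

### Proof of Lemma 4

Let $\bar s_{k,q}$ be the sign of $\sum_{t\in\mathcal R_{k,q}}\hat\chi(z^j_t)$, with ties counted as $+1$. Let $\xi_\pm$ be its mean when $i$ plays $c^i_{\pm1}$ throughout $\mathcal R_{k,q}$. By Hoeffding's inequality, $\xi_\pm=\pm1+O(e^{-c\Lambda})$ for some constant $c>0$. Put

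$$\hat s_{k,q}=\frac{2\bar s_{k,q}-\xi_+-\xi_-}{\xi_+-\xi_-}.$$

Then $|\hat s_{k,q}|\le1+O(e^{-c\Lambda})$ always. Under the prescribed report and given earlier play, these variables are independent with means $s_{k,q}$.

For a sign array $e=(e_{k,q})_{k\le\tau^j,\,q\le d}$, let $Q_\gamma(e)$ be the value of $\min(Q,\gamma)$ when the vectors $\varphi(X^i_k)$ are those encoded by $e$. Set $Q_\gamma(e)=0$ if $e$ is not a valid encoding. Player $j$ can compute this function by Proposition 1. Define

$$\hat Q=\sum_eQ_\gamma(e)\prod_{k,q}\frac{1+e_{k,q}\hat s_{k,q}}2.$$

By independence, its conditional mean under the prescribed report is $Q_\gamma(s)=\min(Q,\gamma)$. For any report,

$$|\hat Q|\le\gamma\prod_{k,q}\max(1,|\hat s_{k,q}|)\le\gamma\big(1+O(e^{-c\Lambda})\big)^{2nd}\le2\gamma.\qquad∎$$

### Proof of Proposition 2

*Point 1.* We have $|\pi_1|\le BT/2$ and $|\pi_2|\le2BT$. By (1) and Lemma 4,

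$$|\pi_3|+|\pi_4|+|\pi_5|=O\big(n\Lambda+(1-\beta)T^2+\gamma T\big)=o(\varepsilon T).$$

Since $\sum_{t<H}\beta^t=T+o(\varepsilon T)$, it follows that

$$x^j\pi^i=x^j(\pi_1+\pi_2)-\varepsilon T/2+o(\varepsilon T).$$

If $i$ is insured, then $x^j(\pi_1+\pi_2)\le BT/2-BT(1-\gamma)\le0$.

If he is not insured, then $j$ did not rest, by Lemma 2. So either she never stopped or $F^j$ occurred. In both cases

$$x^j\pi_1=LS^j_{\tau^j}\le\varepsilon T/4+BL/2,\qquad x^j\pi_2\le BT\gamma.$$

In all cases, $x^j\pi^i\le-\varepsilon T/4+o(\varepsilon T)<0$.

*Point 2.* Up to a constant, the objective is

$$J=\mathbb E\Big[\sum_{t<H}\beta^tu^i(a_t)+\pi_1+\dots+\pi_5\Big].$$

We first compute $J$ for an arbitrary strategy of $i$.

**Step 1: the first three transfers.** By Condition 2, adding $\pi_3$ replaces the discounted payoff, in expectation, by the undiscounted payoff of the main rounds. By Lemma 2, $\mathbb E[\pi_2]=0$. The indicator in the $k$-th term of $\pi_1$ is determined before batch $k$. Uniform sampling therefore gives

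$$\mathbb E\Big[\sum_{t<H}\beta^tu^i(a_t)+\pi_1+\pi_2+\pi_3\Big]=Tw^i-\mathbb E\Big[\mathbf 1_{F^j}\sum_{t\in\mathcal T}D_t\Big],$$

where $D_t=w^i-u^i(a^i_t,b^j_{x^j})$. By Lemma 1, $D_t\ge0$, with equality when $a^i_t=r^i$. The sum over $\mathcal T$ is $\mathcal G$-measurable, so we may replace $\mathbf 1_{F^j}$ by $Q$.

**Step 2: the bets.** Let $k\le\tau^j$ and write $X^i_k=(a^i,y^i)$. By Proposition 1,

$$\mu_{k,q}:=\mathbb E\Big[\frac{\rho\,h_q(W^j_k)}{\alpha^j_k(a(W^j_k))}\,\Big|\,\mathcal G\Big]=\rho\,\frac{\sum_{(a^j,y^j)}p(y^i,y^j\mid a^i,a^j)\,h_q(a^j,y^j)}{p^i(y^i\mid a^i,\alpha^j_k)}.$$

This equals $\rho\langle\varphi(X^i_k),h_q\rangle$ divided by a number in $(0,1]$. So it has sign $s_{k,q}$, and $|\mu_{k,q}|\ge\rho$.

For a given action $a^i$, averaging $\sum_q|\mu_{k,q}|$ over $y^i$ gives $\rho G(a^i)$. This is also the mean of $\rho G^\sharp(z^j)/\alpha^j_k(a^j)$. By uniform sampling, the total subtracted in $\pi_4$ has mean $\Lambda\,\mathbb E\sum_{k\le\tau^j}\sum_q|\mu_{k,q}|$.

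In a round of $i$'s report, $\hat\chi(z^j_t)$ has mean $\chi(a^i_t)$ given the past and $a^i_t$. Hence $\mathbb E[\pi_4]=-\mathbb E[\Phi]$, where

$$\Phi=\sum_{k\le\tau^j}\sum_q\sum_{t\in\mathcal R_{k,q}}|\mu_{k,q}|\big(1-s_{k,q}\chi(a^i_t)\big).$$

Each term of $\Phi$ is zero for the prescribed action and at least $\rho$ for any other. Together, the two steps show that for every strategy of $i$,

$$J=Tw^i+\mathbb E\Big[-Q\sum_{t\in\mathcal T}D_t-\Phi+\pi_5\Big].\tag{6}$$

Now fix a strategy and a history $\mathsf h$ of player $i$ that it reaches. We show that switching to the block strategy from $\mathsf h$ onward does not lower (6). Since play is unchanged when $\mathsf h$ does not occur, this proves optimality from $\mathsf h$.

**Step 3: the report.** First switch only the reporting behavior from $\mathsf h$ onward. Player $i$'s actions during $j$'s report do not enter (6). Couple the old and new plays until the first round of his own report, from $\mathsf h$ onward, in which the old strategy takes an unprescribed action.

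If there is no such round, or if it concerns a batch $k>\tau^j$, then $\Phi$ and $\pi_5$ are unchanged. Otherwise the switch lowers $\Phi$ by at least $\rho$, and it changes $\pi_5$ by $O(\gamma T)=o(\rho)$. So the switch does not lower $J$. This finishes the argument when $\mathsf h$ lies in the report.

**Step 4: the batches.** Suppose that $\mathsf h$ precedes the report. By Step 3, we may assume that $i$ reports as prescribed after $\mathsf h$. On the event that $\mathsf h$ occurs, we then have $\Phi=0$, and Lemma 4 lets us replace $\hat Q$ by $\min(Q,\gamma)$.

The variable $Q\,\mathbf 1\{t\in\mathcal T\}$ is determined before round $t$. So the contributions to (6) of rounds before $\mathsf h$ do not depend on the continuation. Each round $t$ from $\mathsf h$ onward contributes

$$-\mathbb E\big[\mathbf 1_{\mathsf h}\,\mathbf 1\{t\in\mathcal T\}\,(Q-\gamma)^+D_t\big]\le0.$$

The block strategy makes each of these contributions zero. Indeed, by Proposition 1, either $Q\le\gamma$, or $i$ has been told to rest by batch $\tau^j$ and then $D_t=0$. It is therefore optimal. Taking $\mathsf h$ empty gives $J=Tw^i$, which yields the stated maximum. ∎

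### Proof of Proposition 3

Let $V(x)=(v^i+\varepsilon x/2)/(1-\beta)$, and let $x'$ be $j$'s next state. By (3),

$$\beta^H\,\mathbb E[V(x')\mid\text{play in the block}]=\beta^HV(x^j)+\pi^i.$$

By Proposition 2, every strategy of $i$ therefore satisfies

$$\mathbb E\Big[\sum_{t<H}\beta^tu^i(a_t)+\beta^HV(x')\,\Big|\,x^j\Big]\le V(x^j),$$

and both of his block strategies give equality.

Player $j$'s behavior depends on earlier blocks only through her state. Iterating the inequality shows that $i$'s unnormalized payoff from the start of any block is at most $V(x^j)$. He attains this value by following block strategies, however he chooses his own states. By Proposition 2 again, his prescribed continuation is optimal at every reachable history inside a block, conditionally on either value of $x^j$. Averaging over the initial state gives the normalized payoff $v^i$.

All of this holds for every tremble $\eta$ of player $j$. When both players tremble with $\eta>0$, every action has positive probability at every history. Bayes' rule then determines all beliefs, and the prescribed continuations are optimal under those beliefs against the trembling opponent.

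There are countably many information sets, each finite. So beliefs and behavior strategies converge along some sequence $\eta\to0$. The limit is consistent by definition. It is sequentially rational because discounted payoffs are continuous and any mixture of optimal continuations is optimal. It is thus a sequential equilibrium.

For the last claim, Lemma 2 shows that each player is insured with probability at most $\gamma$. If neither is insured, then nobody rests, and any stop is a confirmed punishment of a player who is not resting. By Proposition 1, such a punishment has probability at most $\gamma$ for each player. The total is at most $4\gamma$. ∎

### Proof of Theorem 1

Point 1 follows from Lemma 1 and Proposition 3, since $\varepsilon=(1-\beta)^{1/9}$ and all estimates are uniform in $v$.

For point 2, choose $r>0$ such that $v+[-r,r]^2\subseteq V^*$ for every $v$ in the compact set. Once $\beta\ge\beta_0$ and $C(1-\beta)^{1/9}<r$, point 1 applied to the four corners gives an equilibrium payoff in each open quadrant around $v$. Hence $v$ lies in the convex hull of these four payoffs. A public lottery before the first round, selecting among the four equilibria, then gives $v\in\mathcal E(\beta)$. ∎
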